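# Approximate Vanishing Ideal Computations from One Bit per Feature

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate vanishing ideal algorithms tolerate noise, but they do not remove it. We show that the vanishing ideal of the noise-free data can be computed when the noise is only assumed to be unbiased and independent across features. Its distribution is unknown and may depend arbitrarily on the sample. For example, each feature may be randomly rounded to one bit. Suppose that the data are the image of $k$ latent variables, with arbitrary distribution, under an unknown generic polynomial map of degree $\ell$. We prove that $\Theta(r+k\log 2\ell)$ features are necessary and sufficient to determine the noise-free moments of order $r$. Consequently, a number of features logarithmic in the degree of the underlying variety determines its entire vanishing ideal. With $O(\log(1/\psi))$ further features, the *oracle approximate vanishing ideal algorithm* (OAVI) with tolerance $\psi$ can be run on the noise-free distribution in time linear in the number of samples. The proof rests on a new result on products of polynomials: a subspace of only $O(k\log 2\ell)$ forms of degree $\ell$ generates all forms of degree $j\ell$ once $j$ exceeds a constant multiple of $k\log 2\ell$.

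## 1 Introduction

The polynomials that vanish on a data set form its *vanishing ideal*, whose generators serve as nonlinear features (Heldt et al., 2009; Livni et al., 2013). Since noise destroys exact relations, algorithms such as OAVI (Wirth and Pokutta, 2022) accept polynomials with mean squared error at most $\psi$. Wirth, Kera, and Pokutta (2023) showed that, for data in $[0,1]^n$ and a sufficiently large coefficient bound, OAVI never exceeds degree $\lceil\log_4(1/\psi)\rceil$. Its cost is therefore linear in the number of samples $m$.

A large sample, however, only describes the noisy distribution more accurately. Suppose that a feature with value $x_i\in[0,1]$ is recorded as $y_i=1$ with probability $x_i$ and as $y_i=0$ otherwise. The observations satisfy $y_i^2=y_i$ regardless of the clean data, and they need not satisfy any of the clean relations. Existing corrections subtract the effect of additive noise from the moments. Here no such correction exists even when the noise is known, because no function of $y_i$ has mean $x_i^2$ for every $x_i$.

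We show that the relations among the features can replace a noise model. Products of distinct features remain unbiased, and the relations express all other terms through such products. Recovering moments of order $r$ in this way requires at least $r$ features. The logarithmic degree bound of Wirth, Kera, and Pokutta is what makes this affordable for the whole output of OAVI.

### 1.1 Contributions

Let the clean sample be $\mathbf x=\varphi(\boldsymbol\xi)$, where $\varphi\colon\mathbb R^k\to\mathbb R^n$ is a generic polynomial map of degree $\ell$. The map, the distribution of $\boldsymbol\xi$, and the noise are all unknown. Put
$$L=k\log_2(2\ell).$$
For $n>k$, the image of $\varphi$ has degree $\ell^k$. Thus, for $\ell\ge2$, $L$ is at most twice the binary logarithm of this degree.

**The number of features.** We prove that $3r+O(L)$ features suffice to estimate all clean moments of order at most $r$ at rate $m^{-1/2}$, uniformly over the latent distribution and the noise (Theorem 5.1). With fewer than $\max\{r,L/2\}$ features, the moments of order $r\ge2$ are not identifiable (Theorem 5.4).

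**Exact and approximate vanishing ideals.** We prove that $O(L)$ features determine the exact vanishing ideal of the image of $\varphi$ (Theorem 5.2). With $O(L+\log(1/\psi))$ features, OAVI can be run on the clean distribution (Corollary 5.3).

**Sample complexity.** For random maps and a number of features quadratic in these bounds, the sample complexity is almost polynomial in $(2\ell)^k/\psi$ (Theorem 5.5).

**Products of few forms.** The main step is Theorem 4.2. It shows that products of $O(L)$ forms of degree $\ell$ can span all forms of the resulting degree, with controlled coefficients.

### 1.2 Related work

Algebraic sets can be estimated consistently under additive Gaussian noise (Usevich and Markovsky, 2016; González-Sanz et al., 2025) and under additive noise from a known parametric family (Sleem et al., 2026). Gassiat et al. (2022) and Capitao-Miniconi et al. (2023) allow an unknown noise distribution, but the noise must be additive and independent of the signal. Nonparametric identification results allow signal-dependent noise but require injective observation operators (Hu and Schennach, 2008; Zheng et al., 2025). Injectivity fails when a continuous variable is observed through finitely many bits.

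The classical approach to polynomial factor models treats the monomials in $\boldsymbol\xi$ as separate linear factors (McDonald, 1962). The condition of Anderson and Rubin (1956) then requires on the order of $\binom{k+\ell}{k}$ features. Our results apply far below this number, where the features satisfy no linear relation.

The closest results concern latent variables with finitely many values. Allman et al. (2009) showed that $2\lceil\log_2R\rceil+1$ binary features generically identify a mixture of $R$ product distributions. Theorem 5.2 is a counterpart for continuous latent variables, with the degree of the variety in place of $R$. Our algorithm adapts the bootstrapping of higher moments from multilinear ones that Gordon et al. (2021) developed for finite mixtures. As in the analysis of bridge functions by Kallus et al. (2021), the moment equations need not have a unique solution.

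The growth of algebras generated by generic forms was studied by Boij and Conca (2018). For $k=1$, it is described by the maximal rank theorem for nonspecial curves (Ballico and Ellia, 1987). We know of no earlier bound of order $L$ for general $k$. Our proof uses the idea of peak sections (Tian, 1990), in an elementary form whose constants do not depend on the dimension.

## 2 Preliminaries

Throughout, $k,\ell,m,n,r$ are positive integers, and $C,c>0$ denote absolute constants that may change between statements. Let $\mathcal P=\mathbb R[t_1,\dots,t_n]$, and let $\|g\|_1$ be the $\ell_1$-norm of the coefficient vector of $g\in\mathcal P$. A *term* is a monomial. It is *squarefree* if no variable occurs twice, and a polynomial is *multilinear* if all its terms are squarefree.

The clean sample is a random vector $\mathbf x\in[0,1]^n$. Its *moments of order $r$* are the numbers $\mathbb E[u(\mathbf x)]$ for terms $u$ of degree $r$. We write
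$$\operatorname{mse}(g)=\mathbb E[g(\mathbf x)^2],\qquad \mathcal I_{\mathbf x}=\{g\in\mathcal P\mid \operatorname{mse}(g)=0\}.$$

**Definition 2.1 (Admissible observation).** A random vector $\mathbf y\in[0,1]^n$ is an *admissible observation* of $\mathbf x$ if, conditionally on $\mathbf x$, its entries are independent and $\mathbb E[y_i\mid\mathbf x]=x_i$ for all $i$. It is the *one-bit observation* if also $\mathbf y\in\{0,1\}^n$.

Conditional independence gives
$$\mathbb E[p(\mathbf y)]=\mathbb E[p(\mathbf x)]\qquad\text{for every multilinear }p\in\mathcal P.\tag{2.1}$$
We observe $m$ independent copies of $\mathbf y$ and write $\hat{\mathbb E}[p]$ for the average of $p$ over them.

**Definition 2.2 (Polynomial factor model).** The sample follows a *polynomial factor model* if $\mathbf x=\varphi(\boldsymbol\xi)$, where $\varphi_1,\dots,\varphi_n$ are real polynomials of degree at most $\ell$ in $k$ variables. The latent vector $\boldsymbol\xi$ may have any distribution on $\varphi^{-1}([0,1]^n)$.

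A statement holds for *generic* $\varphi$ if it holds outside a proper algebraic subset of the coefficient space. This subset depends only on the integer parameters, and not on the latent distribution or the noise. In particular, $\boldsymbol\xi$ may be supported on a singular or reducible algebraic set.

**Problem 2.3 (Setting).** Given admissible observations, estimate the moments of $\mathbf x$, construct approximately vanishing generators for $\mathbf x$, and determine $\mathcal I_{\mathbf x}$.

## 3 Multilinear moment recovery algorithm (MMR)

### 3.1 Algorithm overview

To estimate the moment of a term $u$, MMR uses two further groups of features. It builds a multilinear substitute for $u$ from the first group, one factor at a time, and tests each step against the second group.

> **Algorithm 1: Multilinear moment recovery algorithm (MMR)**
>
> **Input:** The observations, a bound $\kappa\ge1$, a term $u=t_{i_1}\cdots t_{i_r}$ whose indices may repeat, and sets $\mathcal A,\mathcal B$ of squarefree terms. The sets of variables used by $u$, $\mathcal A$, and $\mathcal B$ are pairwise disjoint.
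>
> **Output:** An estimate of $\mathbb E[u(\mathbf x)]$.
>
> 1. Set $h_0=1$.
> 2. Among all $h_1,\dots,h_r\in\operatorname{span}\mathcal A$ with $\|h_s\|_1\le\kappa$, minimize
> $$\max_{1\le s\le r}\ \max_{w\in\mathcal B}\ \big|\hat{\mathbb E}[(h_s-t_{i_s}h_{s-1})\,w]\big|.$$
> 3. Return $\hat{\mathbb E}[h_r]$.

Line 2 is a linear program with $O(r(|\mathcal A|+|\mathcal B|))$ variables and constraints. Its coefficients are computed in one pass over the observations.

### 3.2 Learning guarantee

**Definition 3.1 (Representation).** A set of terms $\mathcal A$ *$(\kappa,\delta)$-represents* $u$ if, for every term $u'$ dividing $u$, there is $h\in\operatorname{span}\mathcal A$ with $\|h\|_1\le\kappa$ and $\mathbb E|h(\mathbf x)-u'(\mathbf x)|\le\delta$.

The algorithm does not need to know these polynomials.

**Theorem 3.2 (Error of MMR).** *Suppose that $\mathcal A$ and $\mathcal B$ consist of terms of degree at most $j$ and that both $(\kappa,\delta)$-represent $u$. Let $\Delta$ be the maximum of $|\hat{\mathbb E}[w]-\mathbb E[w(\mathbf y)]|$ over all squarefree terms $w$ of degree at most $2j+1$. Then*
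$$\big|\hat{\mathbb E}[h_r]-\mathbb E[u(\mathbf x)]\big|\le 5r\kappa^2\Delta+4r\kappa\delta .$$
*Moreover, with probability at least $1-\beta$,*
$$\Delta\le\sqrt{\frac{(2j+1)\log(n+1)+\log(2/\beta)}{2m}}.\tag{3.1}$$

*Proof.* Write $e_s=h_s-t_{i_s}h_{s-1}$. For every feasible point and every $w\in\mathcal B$, the polynomial $e_sw$ is multilinear, has degree at most $2j+1$, and satisfies $\|e_sw\|_1\le2\kappa$. By (2.1),
$$\big|\hat{\mathbb E}[e_sw]-\mathbb E[(e_sw)(\mathbf x)]\big|\le2\kappa\Delta.\tag{3.2}$$

Choosing $h_s$ to represent $t_{i_1}\cdots t_{i_s}$ gives a feasible point with $\mathbb E|e_s(\mathbf x)|\le2\delta$. The optimal value is therefore at most $2\delta+2\kappa\Delta$. Applying (3.2) again, the minimizer satisfies
$$\big|\mathbb E[(e_sw)(\mathbf x)]\big|\le2\delta+4\kappa\Delta\qquad\text{for all }s\text{ and all }w\in\mathcal B.$$

Let $u_s=t_{i_{s+1}}\cdots t_{i_r}$, so that $u_0=u$ and $u_r=1$. Replace $u_s$ by its representative in $\operatorname{span}\mathcal B$. Since $|e_s(\mathbf x)|\le2\kappa$, we obtain
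$$\big|\mathbb E[(e_su_s)(\mathbf x)]\big|\le\kappa(2\delta+4\kappa\Delta)+2\kappa\delta.$$
Now $e_su_s=h_su_s-h_{s-1}u_{s-1}$, so $\sum_se_su_s=h_r-u$. Together with $|\hat{\mathbb E}[h_r]-\mathbb E[h_r(\mathbf x)]|\le\kappa\Delta$, this proves the first claim. Hoeffding's inequality and a union bound over at most $(n+1)^{2j+1}$ terms give (3.1). ∎

Boundedness of $\mathbf y$ is used only in (3.1). For unbounded observations with bounded conditional variances, Chebyshev's inequality still gives $\Delta=O(m^{-1/2})$ in probability.

### 3.3 Running OAVI on the clean distribution

OAVI starts with $\mathcal O=\{1\}$ and $\mathcal G=\emptyset$. In degree-lexicographic order, it visits each nonconstant term $u$ whose proper divisors all lie in $\mathcal O$. It minimizes the mean squared error over all $g\in u+\operatorname{span}\mathcal O$ with $\|g\|_1\le\tau$. If the minimum is at most $\psi$, it adds the minimizer to $\mathcal G$. Otherwise, it adds $u$ to $\mathcal O$.

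Each objective is the quadratic form of the moment matrix indexed by $\mathcal O\cup\{u\}$. We estimate this matrix entrywise with MMR and replace the estimate by a nearest positive semidefinite matrix in the entrywise maximum norm. We call the resulting algorithm OAVI-MMR.

**Lemma 3.3 (OAVI with estimated moments).** *Let $\psi\in(0,1)$, $\gamma\in(0,1/2]$, $D=\lceil\log_4(2/\psi)\rceil$, and $\tau\ge\max\{2,(3/2)^D\}$. Suppose that all moments of order at most $2D$ are estimated with error at most $\gamma\psi/(2\tau^2)$. Then OAVI-MMR visits no term of degree greater than $D$, and:*

1. *Every $g\in\mathcal G$ satisfies $\operatorname{mse}(g)\le(1+\gamma)\psi$.*
2. *Every $g\in\operatorname{span}\mathcal O$ with leading coefficient $1$ and $\|g\|_1\le\tau$ satisfies $\operatorname{mse}(g)>(1-\gamma)\psi$.*

*Proof.* The true moment matrix is positive semidefinite, so the projection at most doubles the entrywise error. Up to degree $D$, every objective value is thus within $\gamma\psi$ of the true value.

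For termination, we use the polynomial from Theorem 4.2 of Wirth, Kera, and Pokutta (2023). If a term $\prod_it_i^{\alpha_i}$ of degree $D$ is visited, then $\prod_i(t_i-\frac12)^{\alpha_i}$ is feasible and has mean squared error at most $4^{-D}\le\psi/2$. Hence no term of degree $D$ enters $\mathcal O$, and no term of higher degree is visited. Both claims now follow from the acceptance rule. ∎

## 4 Products of few forms

It remains to show that small groups of features represent every term of low degree. In this section, we work with complex forms.

Let $\mathcal H_d$ be the space of forms of degree $d$ in $\boldsymbol\zeta=(\zeta_0,\dots,\zeta_k)$. Let $\mathbb S$ be the unit sphere in $\mathbb C^{k+1}$, and put
$$\|G\|=\max_{\mathbb S}|G|,\qquad\langle\boldsymbol\zeta,\boldsymbol\omega\rangle=\sum_i\zeta_i\overline{\omega_i}.$$
We write $|\cdot|$ for the Euclidean norm.

### 4.1 Isotropic tuples

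**Definition 4.1 (Isotropic tuple).** A tuple $(F_1,\dots,F_q)$ in $\mathcal H_\ell$ is *$\eta$-isotropic* if its kernel
$$K(\boldsymbol\zeta,\boldsymbol\omega)=\frac1q\sum_{i=1}^qF_i(\boldsymbol\zeta)\overline{F_i(\boldsymbol\omega)}$$
satisfies $|K(\boldsymbol\zeta,\boldsymbol\omega)-\langle\boldsymbol\zeta,\boldsymbol\omega\rangle^\ell|\le\eta$ on $\mathbb S\times\mathbb S$.

This is an approximation to constant accuracy, and it holds for tuples much shorter than $\dim\mathcal H_\ell$. The next theorem turns it into exact identities.

**Theorem 4.2 (Spanning by products).** *There are absolute constants $\eta\in(0,1)$ and $C_0\ge1$ with the following property. Let $j\ge j_0:=\lceil C_0L\rceil$, and let $F^{(1)},\dots,F^{(j)}$ be $\eta$-isotropic tuples, not necessarily distinct. Then every $G\in\mathcal H_{j\ell}$ is a linear combination of the products*
$$F^{(1)}_{i_1}\cdots F^{(j)}_{i_j}\tag{4.1}$$
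*whose coefficient vector has $\ell_1$-norm at most $(8k)^j\|G\|$.*

*Proof.* We first approximate $\langle\,\cdot\,,\boldsymbol\omega\rangle^{j\ell}$, for a given $\boldsymbol\omega\in\mathbb S$, with exponentially small error. Isotropy is preserved by unitary changes of variables, so we may assume that the target is $\zeta_0^{j\ell}$.

For $\mathbf z\in\mathbb C^k$, put
$$\boldsymbol\zeta(\mathbf z)=(1,\mathbf z/\sqrt\ell),\qquad W(\mathbf z)=|\boldsymbol\zeta(\mathbf z)|^\ell .$$
Then $1+|\mathbf z|^2\le W(\mathbf z)^2\le e^{|\mathbf z|^2}$. We regard forms as functions of $\mathbf z$. The target becomes the constant $1$, and $\|G\|=\sup_{\mathbf z}|G|/W^j$ for $G\in\mathcal H_{j\ell}$.

*Step 1: Each tuple supplies approximate coordinates.* Fix one tuple, and assume $\eta\le1/5$. The function $K(\boldsymbol\zeta(\mathbf z),\boldsymbol\zeta(\overline{\mathbf w}))$ is a polynomial in $\mathbf w\in\mathbb C^k$. It differs from $(1+\mathbf z^\intercal\mathbf w/\ell)^\ell$ by at most $\eta W(\mathbf z)W(\mathbf w)$. Let $a(\mathbf z)$ and $\mathbf b(\mathbf z)$ be its value and gradient at $\mathbf w=\mathbf0$. Cauchy's estimate on the unit ball gives
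$$|a-1|\le\eta W,\qquad|\mathbf b-\mathbf z|\le2\eta W.$$
Put $\mathbf v=\mathbf b-\mathbf b(\mathbf0)\,a/a(\mathbf0)$. Then
$$\mathbf v(\mathbf0)=\mathbf0,\qquad|\mathbf v-\mathbf z|\le5\eta W.$$

The function $a$ and the entries of $\mathbf v$ lie in the span of the tuple. For $|\mathbf w|\le1$, the coefficient vector $\big(\overline{F_i(\boldsymbol\zeta(\overline{\mathbf w}))}/q\big)_i$ has $\ell_1$-norm at most $\sqrt{(1+\eta)e}\le2$, by the Cauchy–Schwarz inequality. By Cauchy's estimate, the coefficient vectors of $a$ and of each entry of $\mathbf b$ have $\ell_1$-norm at most $2$. Those of the entries of $\mathbf v$ therefore have $\ell_1$-norm at most $3$.

*Step 2: A norm on power series.* Consider a series $h(\mathbf z)=\sum_{\nu\ge0}H_\nu[\mathbf z,\dots,\mathbf z]$, where $H_\nu$ is a symmetric $\nu$-linear map into a finite-dimensional normed space. Using operator norms, define
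$$\|h\|_*=\sum_\nu\|H_\nu\|.$$
This norm is submultiplicative, because symmetrization does not increase operator norms. It also bounds $h$ on the unit ball.

Define a series $h^\flat$ with values in linear maps by $h^\flat(\mathbf z)\mathbf w=\sum_{\nu\ge1}H_\nu[\mathbf z,\dots,\mathbf z,\mathbf w]$. Then
$$h(\mathbf z)=h(\mathbf0)+h^\flat(\mathbf z)\mathbf z,\qquad\|h^\flat\|_*\le\|h\|_*.\tag{4.2}$$
The polarization inequality states that $\|H_\nu\|\le\frac{\nu^\nu}{\nu!}\sup_{|\mathbf z|\le1}\|H_\nu[\mathbf z,\dots,\mathbf z]\|$. Since $\nu^\nu/\nu!\le e^\nu$, Cauchy's estimate gives, for polynomial $h$,
$$\|h\|_*\le\sum_\nu(e/6)^\nu\sup_{|\mathbf z|\le6}\|h(\mathbf z)\|\le2\sup_{|\mathbf z|\le6}\|h(\mathbf z)\|.$$

Let $N=\mathbf v^\flat$, so that $\mathbf v(\mathbf z)=N(\mathbf z)\mathbf z$. Step 1 yields $\|a-1\|_*\le2e^{18}\eta$ and $\|N-I\|_*\le10e^{18}\eta$. Put $\theta=1.01$. By the Neumann series, we can fix an absolute constant $\eta\le1/500$ such that
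$$\|a\|_*,\ \|a^{-1}\|_*,\ \|N\|_*,\ \|N^{-1}\|_*\le\theta.$$

*Step 3: Expanding the target.* Let $a_s,\mathbf v_s,N_s$ belong to the $s$th tuple. Define series $h_s$, with values in the $s$-linear forms on $\mathbb C^k$, by $h_0=(a_1\cdots a_j)^{-1}$ and
$$h_s(\mathbf z)[\mathbf w_1,\dots,\mathbf w_s]=a_s(\mathbf z)\,\big(h_{s-1}^\flat(\mathbf z)N_s(\mathbf z)^{-1}\mathbf w_s\big)[\mathbf w_1,\dots,\mathbf w_{s-1}].$$
Then $\|h_s\|_*\le\theta^{j+2s}\le\theta^{3j}$ for $s\le j$. On the unit ball, put
$$R_s=h_s(\mathbf z)[\mathbf v_1,\dots,\mathbf v_s]\,a_{s+1}\cdots a_j.$$
We have $R_0=1$. Since $N_{s+1}^{-1}\mathbf v_{s+1}=\mathbf z$, identity (4.2) gives
$$R_s-R_{s+1}=h_s(\mathbf0)[\mathbf v_1,\dots,\mathbf v_s]\,a_{s+1}\cdots a_j.$$

Let $J=\lceil j/2\rceil$, and define on all of $\mathbb C^k$
$$P=\sum_{s=0}^{J-1}h_s(\mathbf0)[\mathbf v_1,\dots,\mathbf v_s]\,a_{s+1}\cdots a_j.$$
Each summand uses one factor from each tuple. Thus $P$ is a combination of the products (4.1), with coefficient norm at most $J\theta^{3j}(3k)^j\le(7k)^j$.

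For $|\mathbf z|\le1$, we have $1-P=R_J$ and $|\mathbf z|/W\le2^{-1/2}$. Hence
$$|1-P|/W^j\le\theta^{4j}|\mathbf z|^J/W^j\le\theta^{4j}2^{-j/4}.$$
For $|\mathbf z|\ge1$, we have $W\ge\sqrt2$, so Step 1 gives $|a_s|\le\theta\,2^{-1/2}W$ and $|\mathbf v_s|\le\theta W$. Every summand of $P$ contains at least $j/2$ of the factors $a_s$. Hence
$$|1-P|/W^j\le2^{-j/2}+J\theta^{4j}2^{-j/4}.$$
Since $\theta^42^{-1/4}<0.9$, the two cases give
$$\|\zeta_0^{j\ell}-P\|\le(j+1)\,0.9^j.\tag{4.3}$$

*Step 4: From approximation to equality.* Let $M=\binom{j\ell+k}{k}$, and let $\sigma$ be the uniform probability measure on $\mathbb S$. Distinct monomials are orthogonal in $L^2(\sigma)$, and $\int|\boldsymbol\omega^\alpha|^2d\sigma=k!\,\alpha!/(k+|\alpha|)!$ (Rudin, 1980, Section 1.4). Consequently,
$$G(\boldsymbol\zeta)=M\int G(\boldsymbol\omega)\langle\boldsymbol\zeta,\boldsymbol\omega\rangle^{j\ell}\,d\sigma(\boldsymbol\omega).$$
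By Carathéodory's theorem, $G$ is a finite combination of forms $\langle\,\cdot\,,\boldsymbol\omega\rangle^{j\ell}$ with coefficient norm at most $M\|G\|$.

For $j\ge k$, we have $M\le(2e\ell j/k)^k$. Thus $j^{-1}\log(2M(j+1))\to0$ as $j/L\to\infty$, uniformly in $k$ and $\ell$. Choose $C_0$ such that $2M(j+1)\,0.9^j\le1$ for all $j\ge C_0L$.

Now replace each form $\langle\,\cdot\,,\boldsymbol\omega\rangle^{j\ell}$ by its approximation from (4.3). This writes $G$ as a combination of the products (4.1) with coefficient norm at most $M(7k)^j\|G\|$, plus a remainder in $\mathcal H_{j\ell}$ of norm at most $\|G\|/2$. Repeating the construction on the remainder gives a convergent series. Its total coefficient norm is at most $2M(7k)^j\|G\|\le(8k)^j\|G\|$. ∎

From now on, $\eta$ and $j_0$ are as in Theorem 4.2.

### 4.2 Random and generic forms

A *Gaussian form* is $\sum_{|\alpha|=\ell}\sqrt{\ell!/\alpha!}\,g_\alpha\boldsymbol\zeta^\alpha$, where the $g_\alpha$ are independent real standard Gaussian variables. The following lemma is proved in Appendix A.

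**Lemma 4.3 (Gaussian tuples).** *If $q\ge C(L+\log(1/\beta))$, then $q$ independent Gaussian forms are $\eta$-isotropic with probability at least $1-\beta$.*

In particular, there is a real $\eta$-isotropic tuple of length $q_0=O(L)$. To pass to products of distinct forms, we use a standard property of linear forms in general position, familiar from star configurations (Geramita et al., 2013).

**Corollary 4.4 (Squarefree products).** *Let $j\ge j_0$. For generic real polynomials $\varphi_1,\dots,\varphi_{j+q_0}$ of degree at most $\ell$ in $k$ variables, the products of $j$ distinct $\varphi_i$ span all polynomials of degree at most $j\ell$.*

*Proof.* The claim says that a matrix with entries polynomial in the coefficients has full rank. It therefore suffices to give one example.

Let $(F_1,\dots,F_{q_0})$ be a real $\eta$-isotropic tuple with real span $U$. Apply Theorem 4.2 to $j$ copies of this tuple and take real parts. This shows that products of $j$ elements of $U$ span all real forms of degree $j\ell$.

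Choose $j+q_0$ elements of $U$ such that any $q_0$ of them span $U$, for example by using a Vandermonde matrix. Expand a product of $j$ elements of $U$ one factor at a time. In each summand, express the next factor through the chosen elements that have not yet been used. At least $q_0$ remain at every step, so this is always possible. The result is a combination of products of $j$ distinct chosen elements. Setting $\zeta_0=1$ gives the required example. ∎

## 5 Vanishing ideals from few features

### 5.1 Recovery

**Theorem 5.1 (Moment recovery).** *Let $n\ge3r+CL$. For generic $\varphi$, there is a finite $\kappa_0=\kappa_0(\varphi,r)\ge1$ such that the following holds for every $\kappa\ge\kappa_0$, every latent distribution, and every admissible observation. With probability at least $1-\beta$, MMR estimates all moments of $\mathbf x$ of order at most $r$ with error at most*
$$Cr\kappa^2\sqrt{\frac{(r+L)\log(n+1)+\log(2/\beta)}{m}}.$$
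*The sets $\mathcal A,\mathcal B$ do not depend on $\varphi$. Each moment requires $m\,2^{O(r+L)}$ arithmetic operations and one linear program of size $2^{O(r+L)}$.*

*Proof.* Put $j=\max\{r,j_0\}$ and assume $n\ge3r+2(j_0+q_0)$. For generic $\varphi$, Corollary 4.4 applies to every set of $j+q_0$ features.

Given a term $u$ of degree at most $r$, choose two disjoint such sets that avoid the variables of $u$. Let $\mathcal A$ and $\mathcal B$ be the squarefree terms of degree at most $j$ in these sets. Each has at most $2^{j+q_0}$ elements.

For every divisor $u'$ of $u$, the polynomial $u'\circ\varphi$ has degree at most $j\ell$. Hence it equals $h\circ\varphi$ for some $h\in\operatorname{span}\mathcal A$, and likewise for $\mathcal B$. Let $\kappa_0\ge1$ bound the coefficient norms of these finitely many polynomials. Both sets then $(\kappa,0)$-represent $u$ under every latent distribution, and Theorem 3.2 applies. ∎

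With exact expectations, $\Delta=0$ and MMR is exact for every sufficiently large $\kappa$. Thus two generic models with the same distribution of $\mathbf y$ have the same clean moments up to order $r$.

**Theorem 5.2 (Exact vanishing ideal).** *Let $n\ge CL$, let $\varphi$ be generic, and suppose that $\boldsymbol\xi$ is not supported on the zero set of a nonzero polynomial. Then $\mathcal I_{\mathbf x}$ is the vanishing ideal of $\varphi(\mathbb R^k)$ and is generated in degree at most $2j_0=O(L)$. Any two such models whose admissible observations have the same distribution have the same ideal.*

*Proof.* By the assumption on $\boldsymbol\xi$, the ideal $\mathcal I_{\mathbf x}$ is the kernel of $g\mapsto g\circ\varphi$. By Corollary 4.4, for every $|\alpha|\le\ell$ there is $p_\alpha\in\mathcal P$ of degree at most $j_0$ with $p_\alpha\circ\varphi=\boldsymbol\xi^\alpha$. Take $p_{\mathbf0}=1$, write $\varphi_i=\sum_\alpha c_{i\alpha}\boldsymbol\xi^\alpha$, and let $\mathbf e_1,\dots,\mathbf e_k$ be the unit vectors. Let $\mathcal J\subseteq\mathcal I_{\mathbf x}$ be generated by
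$$p_{\alpha+\mathbf e_s}-p_\alpha p_{\mathbf e_s}\quad(|\alpha|<\ell,\ s\le k),\qquad t_i-\sum_\alpha c_{i\alpha}p_\alpha\quad(i\le n).$$

Modulo $\mathcal J$, we have $t_i=\varphi_i(p_{\mathbf e_1},\dots,p_{\mathbf e_k})$. The homomorphism $\mathbb R[\boldsymbol\xi]\to\mathcal P/\mathcal J$ given by $\xi_s\mapsto p_{\mathbf e_s}$ is therefore surjective. Following it by $g\mapsto g\circ\varphi$ gives the identity. Hence the latter map is injective on $\mathcal P/\mathcal J$, and $\mathcal J=\mathcal I_{\mathbf x}$.

The listed generators have degree at most $2j_0$. Whether a polynomial of this degree has zero mean squared error is determined by the moments of order at most $4j_0$. Apply Theorem 5.1 with $r=4j_0$. ∎

Combining Theorem 5.1 for $r=2D$ with Lemma 3.3 gives the approximate version, for every latent distribution.

**Corollary 5.3 (OAVI-MMR).** *Let $\psi,\gamma,D,\tau$ be as in Lemma 3.3, let $n\ge6D+CL$, let $\varphi$ be generic, and let $\kappa\ge\kappa_0(\varphi,2D)$. If*
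$$m\ge C\Big(\frac{D\kappa^2\tau^2}{\gamma\psi}\Big)^2\big((D+L)\log(n+1)+\log(2/\beta)\big),$$
*then the conclusions of Lemma 3.3 hold with probability at least $1-\beta$. The algorithm needs at most $(|\mathcal G|+|\mathcal O|)^2$ moments. Each requires $m\,((2\ell)^k/\psi)^{O(1)}$ operations and a linear program of size $((2\ell)^k/\psi)^{O(1)}$.*

### 5.2 Lower bound on the number of features

Since $k\lfloor\log_2(2\ell)\rfloor\ge L/2$, the next theorem matches the feature bounds of Theorems 5.1 and 5.2 up to absolute constants. For $n\le k$, the image of a generic map has vanishing ideal zero, so there are no relations to recover.

**Theorem 5.4 (Lower bound).** *Let $r\ge2$, let $\varphi$ be generic, and suppose that its image meets $(0,1)^n$. Consider one-bit observations.*

1. *If $n<r$ or $n\le k\lfloor\log_2(2\ell)\rfloor$, then there are two latent densities that give the same distribution of $\mathbf y$ and different values of $\mathbb E[x_1^r]$.*
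2. *If $k<n\le k\lfloor\log_2(2\ell)\rfloor$, then one distribution of $\mathbf y$ arises from every map sufficiently close to $\varphi$, with suitable latent densities. In particular, it does not determine the vanishing ideal.*

*Proof.* For $T\subseteq\{1,\dots,n\}$, put $\varphi_T=\prod_{i\in T}\varphi_i$. The distribution of $\mathbf y$ is determined by the numbers $\mathbb E[\varphi_T(\boldsymbol\xi)]$. Let $\mu$ be the uniform distribution on a closed ball that $\varphi$ maps into $(0,1)^n$.

If $n<r$, then $\varphi_1^r$ is not in the span of the $\varphi_T$, because its degree is too large. Suppose instead that $n\le k\lfloor\log_2(2\ell)\rfloor$, and put $d=\lfloor\log_2\ell\rfloor$. Specialize the features to distinct monomials $\xi_s^{2^i}$ with $0\le i\le d$, taking $\varphi_1=\xi_1^{2^d}$. By uniqueness of binary expansions, the $\varphi_T$ and $\varphi_1^r$ are distinct monomials. They are therefore linearly independent for generic $\varphi$ as well.

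In either case, let $p\neq0$ be the component of $\varphi_1^r$ orthogonal to all $\varphi_T$ in $L^2(\mu)$. For small $\varepsilon>0$, the measures $(1\pm\varepsilon p)\mu$ are probability distributions, since $\varphi_\emptyset=1$. They agree on all $\varphi_T$ and differ on $\varphi_1^r$. This proves the first claim.

For the second claim, the Gram matrix of the $\varphi_T$ in $L^2(\mu)$ is invertible and remains so for $\varphi'$ near $\varphi$. There is thus a unique $p'\in\operatorname{span}\{\varphi'_T\}$ with
$$\int\varphi'_T\,(1+p')\,d\mu=\int\varphi_T\,d\mu\qquad\text{for all }T,$$
and $p'\to0$ as $\varphi'\to\varphi$. For $\varphi'$ close enough, $(1+p')\mu$ is a valid latent distribution and gives the same observations. Finally, since $n>k$, some nonzero $g$ satisfies $g\circ\varphi=0$, whereas $g\circ\varphi'\neq0$ for generic $\varphi'$. ∎

### 5.3 Sample complexity for random maps

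Theorem 5.1 does not bound $\kappa_0$. For random maps, we obtain an explicit bound by taking each tuple in Theorem 4.2 from a separate group of features.

**Theorem 5.5 (Random maps).** *Let $q=\lceil C(L+\log n)\rceil$, let $j=r+j_0$, and suppose that $n\ge(r+2j)q$. Let $F_1,\dots,F_n$ be independent Gaussian forms, and put*
$$x_i=\frac12+\frac{F_i(\boldsymbol\xi)}{\sqrt{8q}},$$
*where $\boldsymbol\xi$ lies on the unit sphere of $\mathbb R^{k+1}$. With probability at least $1-1/n$ over the forms, $\mathbf x\in[0,1]^n$ and the following holds for every latent distribution and every admissible observation. For $\varepsilon,\beta\in(0,1)$, MMR with $\kappa=(6q)^{2j}$ and*
$$m=q^{O(r+L)}\,\varepsilon^{-2}\log(2/\beta)$$
*observations estimates all moments of order at most $r$ within $\varepsilon$, with probability at least $1-\beta$. Its linear programs have size $q^{O(r+L)}$.*

*Proof.* By Lemma 4.3 and a union bound, with probability at least $1-1/n$ every block of $q$ consecutive forms is $\eta$-isotropic. Evaluating the kernels on the diagonal gives $\|F_i\|\le\sqrt{2q}$, and hence $\mathbf x\in[0,1]^n$.

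Let $u$ have degree at most $r$. There are $2j$ disjoint blocks that avoid its variables. Let $\mathcal A$ consist of the squarefree terms that use only the first $j$ of these blocks, with at most one variable from each. Define $\mathcal B$ in the same way from the other $j$ blocks. Both sets have $(q+1)^j$ elements.

Every divisor of $u$, evaluated at $\mathbf x$, is a convex combination of products of at most $r$ forms $F_i/\sqrt{2q}$. Let $G$ be such a product with $r'$ factors, and choose $j'\in\{j-1,j\}$ with $j'\equiv r'\pmod2$. On the real unit sphere, $G$ agrees with
$$G\cdot(\zeta_0^2+\dots+\zeta_k^2)^{(j'-r')\ell/2}\in\mathcal H_{j'\ell},$$
which has norm at most $1$. Apply Theorem 4.2 to $j'$ of the blocks, take real parts, and substitute $F_i=\sqrt{2q}\,(2t_i-1)$. Since $k\le q$, the resulting coefficient norm is at most $(24k\sqrt{2q})^j\le(6q)^{2j}$.

Thus $\mathcal A$ and $\mathcal B$ both $(\kappa,0)$-represent $u$. The claim follows from Theorem 3.2, because $\log n\le q$. ∎

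To apply this to OAVI, put $Q=2(2\ell)^k/\psi$, fix $\gamma$, and let $\tau$ be polynomial in $Q$. Once $n\ge C\log^2Q$, the conclusions of Lemma 3.3 hold with $Q^{O(\log\log(nQ))}\log(2/\beta)$ one-bit observations.

These results are theoretical, and the absolute constants in our proofs are large. It remains open whether a comparable sample bound holds with the optimal $O(\log Q)$ features.

## References

- E. S. Allman, C. Matias, and J. A. Rhodes (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics* 37.
- T. W. Anderson and H. Rubin (1956). Statistical inference in factor analysis. *Third Berkeley Symposium on Mathematical Statistics and Probability*.
- E. Ballico and P. Ellia (1987). The maximal rank conjecture for non-special curves in $\mathbb P^n$. *Mathematische Zeitschrift* 196.
- M. Boij and A. Conca (2018). On Fröberg–Macaulay conjectures for algebras. *Rendiconti dell'Istituto di Matematica dell'Università di Trieste* 50.
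- J. Capitao-Miniconi, É. Gassiat, and L. Lehéricy (2023). Support and distribution inference from noisy data. arXiv:2304.09452.
- É. Gassiat, S. Le Corff, and L. Lehéricy (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Annals of Statistics* 50.
- A. V. Geramita, B. Harbourne, and J. Migliore (2013). Star configurations in $\mathbb P^n$. *Journal of Algebra* 376.
- A. González-Sanz, G. Mordant, Á. Samperio, and B. Sen (2025). Estimation of algebraic sets: Extending PCA beyond linearity. arXiv:2508.01976.
- S. Gordon, B. Mazaheri, Y. Rabani, and L. J. Schulman (2021). Source identification for mixtures of product distributions. *COLT*.
- D. Heldt, M. Kreuzer, S. Pokutta, and H. Poulisse (2009). Approximate computation of zero-dimensional polynomial ideals. *Journal of Symbolic Computation* 44.
- Y. Hu and S. M. Schennach (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica* 76.
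- N. Kallus, X. Mao, and M. Uehara (2021). Causal inference under unmeasured confounding with negative controls: A minimax learning approach. Preprint.
- R. Livni, D. Lehavi, S. Schein, H. Nachlieli, S. Shalev-Shwartz, and A. Globerson (2013). Vanishing component analysis. *ICML*.
- R. P. McDonald (1962). A general approach to nonlinear factor analysis. *Psychometrika* 27.
- W. Rudin (1980). *Function Theory in the Unit Ball of $\mathbb C^n$*. Springer.
- O. M. Sleem, S. Kiani, and C. M. Lagoa (2026). RAIN-FIT: Learning of fitting surfaces and noise distribution from large data sets. arXiv:2604.03491.
- G. Tian (1990). On a set of polarized Kähler metrics on algebraic manifolds. *Journal of Differential Geometry* 32.
- K. Usevich and I. Markovsky (2016). Adjusted least squares fitting of algebraic hypersurfaces. *Linear Algebra and its Applications* 502.
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
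- E. Wirth, H. Kera, and S. Pokutta (2023). Approximate vanishing ideal computations at scale. *ICLR*. arXiv:2207.01236.
- E. Wirth and S. Pokutta (2022). Conditional gradients for the approximately vanishing ideal. *AISTATS*.
- Y. Zheng, Y. Liu, J. Yao, Y. Hu, and K. Zhang (2025). Nonparametric factor analysis and beyond. arXiv:2503.16865.

## Appendix A Isotropy of Gaussian forms

*Proof of Lemma 4.3.* Put $E(\boldsymbol\zeta,\boldsymbol\omega)=K(\boldsymbol\zeta,\boldsymbol\omega)-\langle\boldsymbol\zeta,\boldsymbol\omega\rangle^\ell$. By the multinomial theorem, a Gaussian form satisfies
$$\mathbb E\big[F(\boldsymbol\zeta)\overline{F(\boldsymbol\omega)}\big]=\langle\boldsymbol\zeta,\boldsymbol\omega\rangle^\ell.$$
On $\mathbb S$, its real and imaginary parts are centered Gaussian variables with variance at most $1$. Their products are subexponential with absolutely bounded norm. Bernstein's inequality (Vershynin, 2018, Lemma 2.7.7 and Theorem 2.8.1) gives, for fixed $\boldsymbol\zeta,\boldsymbol\omega\in\mathbb S$,
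$$\mathbb P\big[|E(\boldsymbol\zeta,\boldsymbol\omega)|>\eta/2\big]\le4e^{-c\eta^2q}.$$

A form $G\in\mathcal H_\ell$ is bounded by $e\|G\|$ on the ball of radius $1+1/\ell$. By Cauchy's estimate, it is $e\ell\|G\|$-Lipschitz on the unit ball. This applies to $E$ in its first argument and, after conjugation, in its second.

Take a $1/(4e\ell)$-net $\mathcal N$ of $\mathbb S$ with at most $(23\ell)^{2k+2}$ points, which exists by the volume bound. Then
$$\max_{\mathbb S\times\mathbb S}|E|\le\max_{\mathcal N\times\mathcal N}|E|+\tfrac12\max_{\mathbb S\times\mathbb S}|E|.$$
The tuple therefore fails to be $\eta$-isotropic with probability at most $4(23\ell)^{4k+4}e^{-c\eta^2q}$. Since $\eta$ is an absolute constant, this is at most $\beta$ for $q\ge C(L+\log(1/\beta))$. ∎
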